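\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\err}{err}

\title{Deterministic Constant-Factor $\ell_1$ Ultrametric Fitting\\ for Dynamic Complete Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\ell_1$ ultrametric fitting problem, every pair of vertices has a distance, and the goal is a hierarchical clustering whose merge heights have the smallest total deviation from these distances. With distances $0$ and $1$, this is correlation clustering on complete signed graphs.

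We study the problem when (1) any distance may be replaced by any value in a fixed range $[0,M]$, and (2) vertices whose distances all equal $M$ may be added or deleted. We give a deterministic algorithm that maintains a constant-factor approximation after every operation. Starting from the empty graph, with at most $n$ vertices and unit-cost arithmetic, it takes $O(\log^{10} n)$ amortized time per operation and reports any fitted distance in $O(\log n)$ time. Neither the ratio nor the time depends on $M$ or on the number of distinct distances. The ratio is a very large absolute constant.

The algorithm finds the near-cliques of all threshold graphs without sampling. It then joins them into one hierarchy by a local rule, which tests agreement on every interval of thresholds that starts at the current one. We prove that the errors of these local decisions do not accumulate along the hierarchy.

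\noindent\textbf{Keywords:} Correlation Clustering, Ultrametrics, Dynamic Algorithms, Deterministic Algorithms
\end{abstract}

\section{Introduction}

Clustering groups objects according to pairwise evidence of similarity. In correlation clustering, introduced by Bansal, Blum, and Chawla \cite{bbc}, the evidence is a sign on each pair, and a partition should contradict as few signs as possible. Often the evidence is a number. If the numbers are read as arbitrary penalties, the problem is equivalent to multicut \cite{defi} and has no constant-factor approximation under the Unique Games Conjecture \cite{ckkrs}. If they are read as distances, each threshold defines a signed graph, and one asks for nested partitions that are good for all thresholds together. This is the classical problem of fitting an ultrametric in the $\ell_1$ norm \cite{hkm,ac}. Ailon and Charikar \cite{ac} gave an $O(\log n\log\log n)$-approximation. Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup \cite{cdkpt} obtained the first constant factor, and An, Kao, Lee, and Lee \cite{akll} reduced it to $25.7846$. All three results round a large linear program. Carmel, Das, Kipouridis, and Pipis \cite{cdkp} gave a randomized streaming algorithm whose $\ell_1$ ratio is proportional to the quotient of the largest and the smallest gap between input distances.

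The dynamic theory has mostly concerned signed graphs. Shakiba \cite{sha} showed that a sign flip has only local effects on the agreement algorithm of \cite{clmnpt}. This gives a deterministic algorithm for sign flips, vertex additions, and vertex deletions, but its time bound for a flip is at least linear in the size of the positive graph. That paper asks for better bounds and for an extension to weighted graphs. For signed graphs, randomized algorithms achieve polylogarithmic or constant time per flip \cite{bdhss,bdpsw,cao} and polylogarithmic time per vertex update \cite{bdfwxz}. For weighted graphs, approximate average linkage can be maintained dynamically \cite{ydlp}, but its guarantee concerns the order of the merges and not the fitting error.

An extension to distances meets two obstacles. First, the fast algorithms above use randomness to find clusters. Even for static signed graphs, the fastest deterministic constant-factor algorithm listed in \cite{cao} takes $O(nm)$ time, where $m$ counts the positive edges. Second, one distance update flips a sign at many thresholds and can change the optimum by an arbitrary factor. We therefore cannot keep a solution for a number of steps proportional to its cost, as is done in \cite{cao}.

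\subsection{Our Contribution}

We overcome both obstacles. Throughout, arithmetic operations and comparisons have unit cost.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Fix $n$ and $M>0$. Starting from the empty graph, apply any sequence of operations that keeps at most $n$ vertices and all distances in $[0,M]$. After every operation, the deterministic algorithm \textsc{OnlineUltrametric} represents an ultrametric $U$ whose $\ell_1$ error is at most $c_0$ times the minimum. It has the following complexities.
\begin{itemize}
\item Changing one distance to any value in $[0,M]$, and adding or deleting a vertex whose distances all equal $M$, take $O(\log^{10}n)$ amortized time.
\item Any value $U(u,v)$ is reported in $O(\log n)$ worst-case time.
\item The memory is $(n+m)\log^{O(1)}n$ words, where $m$ is the number of pairs at distance less than $M$.
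\end{itemize}
\end{thm}

We know of no earlier deterministic dynamic algorithm for this objective with a constant ratio and polylogarithmic update time. The theorem has three consequences.
\begin{itemize}
\item The guarantee holds at every step, even against an adversary who sees the whole memory. In particular, the fit is exact whenever the current input is an ultrametric.
\item Inserting the input pair by pair gives a deterministic static constant-factor approximation in time $O((n+m)\log^{10}n)$, which is nearly linear in the input size.
\item For $M=1$ and distances in $\set{0,1}$, the output also takes values in $\set{0,1}$. Thus the signed problem and the operations of \cite{sha} form a special case.
\end{itemize}
The constant $c_0$ is very large, so we do not improve the static ratio of \cite{akll}. Unlike in \cite{sha}, the output may depend on the history of the operations.

Several ideas come from earlier work. Clustering each threshold and then reconciling the results is the plan of \cite{cdkpt}, where the second step uses a linear program. The role of isolated near-cliques comes from \cite{bbc,clmnpt,aw}, and our notions of agreement and lightness extend those of \cite{clmnpt}. Re-examining a vertex only after many incident updates is used in \cite{bdpsw}. Tests over all intervals with a given endpoint appear in work on the distance to monotonicity \cite{ekkrv,gjkk}. The main new ingredient is Lemma~\ref{lem:drift}, which lets a local rule replace the linear program.

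\section{Preliminaries}\label{sec:pre}

The input is a vertex set $V$ with symmetric distances $D(u,v)\in[0,M]$, where $D(v,v)=0$. No triangle inequality is assumed. An \emph{ultrametric} is a symmetric function $U\ge0$ with $U(v,v)=0$ and $U(u,v)\le\max\set{U(u,x),U(x,v)}$. Distinct vertices may have distance zero. We minimize
\[
\cost(U)=\sum_{\set{u,v}}|U(u,v)-D(u,v)|
\]
and write $\OPT$ for the minimum. Truncating at $M$ does not increase the cost, so we assume $U\le M$.

A number $t\in[0,M)$ is a \emph{level}. Put $N_t(v)=\set{u:D(u,v)\le t}$ and $d_t(v)=|N_t(v)|$. The sets $\set{u:U(u,v)\le t}$ partition $V$, and these partitions become coarser as $t$ grows. Since $|a-b|$ is the length of the interval between $a$ and $b$,
\begin{equation}\label{eq:levels}
2\cost(U)=\sum_v\int_0^M\bigl|N_t(v)\,\triangle\,\set{u:U(u,v)\le t}\bigr|\,dt.
\end{equation}

We will describe a vertex by the cluster it occupies at each level. Consider a finite set of symbols $a$ with weights $w(a)>0$. Put $\delta(a,b)=w(a)+w(b)$ for $a\ne b$, and $\delta(a,a)=0$. This is a metric. A \emph{route} is a right-continuous step function from levels to symbols. For routes $f,g$ and a set $I$ of levels, let
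\[
\vol_f(I)=\int_I w(f(r))\,dr,\qquad \dif_{f,g}(I)=\int_I\delta(f(r),g(r))\,dr.
\]
Note that $|\vol_f(I)-\vol_g(I)|\le\dif_{f,g}(I)$. We fix the constants
\[
\eta=1/40,\qquad \theta=10^{-3},\qquad \eps=10^{-4},\qquad \gamma=\eps/20 .
\]

\begin{defn}[Agreement]
A route $f$ is \emph{$\lambda$-close to $g$ from $t$} if $\dif_{f,g}[t,s)\le\lambda\vol_g[t,s)$ for every $s\in[t,M]$. Two routes \emph{agree from $t$} if each is $\eta$-close to the other from $t$.
\end{defn}

In the algorithm, the symbols are called \emph{nodes}, and every node $K$ has a route $q_K$ of its own. In subscripts we abbreviate $q_K$ to $K$.

\begin{defn}[Lightness and stability]
A node $K$ is \emph{heavy at $t$} if $q_K$ and $q_L$ agree from $t$, where $L=q_K(t)$. Otherwise it is \emph{light at $t$}. It is \emph{stable at $t$} if, for every $s\in[t,M]$,
\[
\vol_K\bigl(\set{r\in[t,s):K\text{ is light at }r}\bigr)\le\eta\vol_K[t,s).
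\]
\end{defn}

We use three simple facts.
\begin{enumerate}
\item[(R1)] If $f$ is $\lambda$-close to $g$ from a level $t$ and $\lambda<1$, then $f(t)=g(t)$, by right-continuity.
\item[(R2)] If, from $t$, $f$ is $\lambda$-close to $g$ and $g$ is $\mu$-close to $h$, then $f$ is $(\lambda+\mu+\lambda\mu)$-close to $h$.
\item[(R3)] Closeness of two given routes, and stability of a given node, each say that a continuous piecewise linear function never again exceeds its value at $t$. If the function has $p$ pieces, these levels form $O(p)$ intervals that are closed in $[0,M)$. A backward scan finds them in $O(p)$ time.
\end{enumerate}
We also need a form of F.~Riesz's rising sun lemma. This lemma and the results of Section~\ref{sec:method} are proved in the Appendix.

\begin{lem}\label{lem:sun}
Let $\varphi,\omega\ge0$ be step functions on $[0,M)$. Let $B$ be the set of levels $t$ such that $\int_t^s\varphi>\theta\int_t^s\omega$ for some $s>t$. Then $\int_B\omega\le\theta^{-1}\int_0^M\varphi$.
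\end{lem}

\section{Proposed Method}\label{sec:method}

\paragraph{The Online Setting.} The operations are $\textsc{SetDistance}(u,v,x)$, $\textsc{AddVertex}(v)$, and $\textsc{DeleteVertex}(v)$. Pairs at distance $M$ play the role of negative edges and are not stored. As in \cite{sha}, a vertex with other distances is added or deleted by changing those distances one at a time.

\paragraph{Notation in Algorithms.} The \emph{row} of $v$ lists $v$ itself and then all vertices at distance less than $M$, ordered by distance and then by identifier. Rows and dictionaries are balanced search trees. Let $k_0=1$ and $k_{j+1}=\lceil(1+\gamma)k_j\rceil$, and let $J=O(\log n)$ be the first index with $k_J\ge2n$. The index $j$ is a \emph{scale}. The graph $H_j$ joins two vertices when each is among the first $k_j$ entries in the row of the other. A distance update changes at most four edges of $H_j$. We apply the deletions first, so closed neighborhoods in $H_j$ always have at most $k_j$ vertices.

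\paragraph{High-level Description of the Algorithm.} Algorithm~\ref{alg:main} has three phases.
\begin{enumerate}
\item \emph{Block maintenance} keeps disjoint vertex sets, called blocks, that capture the near-cliques of $H_j$.
\item \emph{Level maintenance} records the level at which each vertex enters its block.
\item \emph{Hierarchy maintenance} derives a route for every block and uses agreement to decide when one block merges into another.
\end{enumerate}
A \emph{change at scale $j$} means that one vertex joins or leaves a block of scale $j$, or that its entry level there is modified.

\begin{algorithm}[ht]
\caption{\textsc{OnlineUltrametric}, on the operation $\textsc{SetDistance}(u,v,x)$}\label{alg:main}
\begin{algorithmic}[1]
\State Update the rows of $u$ and $v$
\For{$j=1,\dots,J$}
\State Call \textsc{UpdateBlocks} for each changed edge of $H_j$ \Comment{Algorithm \ref{alg:blocks}}
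\State Update the entry levels \Comment{Section \ref{sec:entry}}
\State Repair the hierarchy for each change at scale $j$, removals first \Comment{Theorem \ref{thm:repair}}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Time Complexity.} By Proposition~\ref{prop:changes}, $z$ operations cause $O(z\log n/k_j)$ changes at scale $j$, and these are found in $O(z\log^2n)$ time. By Theorem~\ref{thm:repair}, each change is processed in $O(k_j\log^8n)$ time. The sum over all scales is $O(z\log^{10}n)$.

\paragraph{Space Complexity.} The first two phases store $O(n+m)$ words per scale. The third stores $\log^{O(1)}n$ words for each of $O(nJ)$ nodes.

\paragraph{Analysis.} Theorem~\ref{thm:approx} bounds the error, and Theorem~\ref{thm:repair} gives the query time. With the two paragraphs above and Section~\ref{sec:vertices}, they prove Theorem~\ref{thm:main}.

\subsection{Edge Weight Change}

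\subsubsection{Maintenance Algorithm for the Blocks}\label{sec:blocks}

Fix a scale $j\ge1$. Write $k=k_j$, and let $N(p)$ be the closed neighborhood of $p$ in $H_j$. A nonempty set $T$ is \emph{tight} if $|T|\le k$ and $|N(p)\cap T|\ge(1-\eps)k$ for every $p\in T$.

\begin{thm}\label{thm:blocks}
\textsc{UpdateBlocks} maintains disjoint blocks of at most $3k$ vertices each. After every update, each tight set $T$ lies in a block $B$ with $|B\setminus T|\le21\eps k$. Starting from an edgeless graph, $z$ edge updates take $O(z\log^2n)$ time, and vertices change blocks $O(z\log n/k)$ times.
\end{thm}

\paragraph{Algorithm Intuition.} Testing directly whether a vertex lies in a near-clique costs about $k^2$, and we can afford only about $k$. We therefore collect similar vertices into groups that share the work. To find two similar groups, every vertex lists the groups adjacent to it in one common order. Inside a near-clique, most vertices see the same pairs of consecutive groups.

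The data structure has five parts.
\begin{itemize}
\item \emph{Refreshes.} A vertex is refreshed at every $\lceil\eps k\rceil$-th update of an incident edge. So it has had fewer than $\eps k$ such updates since its last refresh.
\item \emph{Groups.} The vertices that have been refreshed are partitioned into groups. A group $X$ never gains members. Its size at creation is $m_X$, and its \emph{rank} is $\lfloor\log_2m_X\rfloor$. It is \emph{large} if $m_X\ge k/10$. The algorithm keeps $|X|\ge0.995\,m_X$, and empty sets are discarded.
\item \emph{Footprints.} The footprint $F_X$ is the set of vertices $u$ for which $|N(u)\cap X|\ge m_X/2$ has held ever since $X$ was created. We store these counts for $u\in F_X$. A footprint only shrinks, and $|F_X|\le2k$.
\item \emph{Lists.} For each rank, a vertex $u$ lists the groups of that rank whose footprints contain $u$, in order of creation. The \emph{counter} of a pair of groups is the number of lists in which they are consecutive. A pair may be \emph{marked}. Its record, including the mark, is erased when its counter reaches zero.
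\item \emph{Labels.} To \emph{relabel} $v$, assign it the oldest large group $X$ with $|N(v)\cap X|\ge m_X/2$, or no label if there is none. This is done when $v$ is refreshed, when its label is destroyed, and when a large group with $v$ in its footprint is created. A \emph{block} is the set of all vertices with a given label.
\end{itemize}
In Algorithm~\ref{alg:blocks}, the footprints, lists, counters, and labels are updated by these rules after every step.

\begin{algorithm}[ht]
\caption{\textsc{UpdateBlocks}, after one edge of $H_j$ is inserted or deleted}\label{alg:blocks}
\begin{algorithmic}[1]
\ForAll{endpoints $p$ that are due for a refresh}
\If{$p$ belongs to a group $X$}
\State Remove $p$ from $X$
\State If now $|X|<0.995\,m_X$, replace $X$ by a new group with the same members
\EndIf
\State Create the group $\set{p}$ and relabel $p$
\EndFor
\While{an unmarked pair $X,X'$ has counter at least $k/2$} \Comment{A merge attempt}
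\State $W\gets X\cup X'$ and $S\gets\set{u:|N(u)\cap W|>|W|/2}$
\State $W'\gets\set{p\in W:|N(p)\triangle S|\le k/10}$
\If{$|W'|\ge0.99|W|$}
\State Replace $X$ and $X'$ by new groups $W'$, $X\setminus W'$, and $X'\setminus W'$
\Else
\State Mark the pair
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsubsection{Maintenance Algorithm for the Entry Levels}\label{sec:entry}

Again let $k=k_j$ with $j\ge1$. When $v$ is added, and at every $\lceil\gamma k\rceil$-th update of its row, we record two numbers $\alpha_j(v)$ and $\beta_j(v)$. They are the least levels at which $d_t(v)$ reaches $(1-10\gamma)k$ and $(1-5\gamma)k$, respectively. Here and below, a least level that does not exist is taken to be $M$. An update changes each $d_t(v)$ by at most one, so for every level $t$,
\begin{equation}\label{eq:stale}
\begin{aligned}
d_t(v)\ge(1-9\gamma)k&\ \Longrightarrow\ \alpha_j(v)\le t\ \Longrightarrow\ d_t(v)\ge(1-11\gamma)k,\\
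d_t(v)\ge(1-4\gamma)k&\ \Longrightarrow\ \beta_j(v)\le t\ \Longrightarrow\ d_t(v)\ge(1-6\gamma)k.
\end{aligned}
\end{equation}
Each block $B$ stores a number $a(B)$, computed as the least level $t$ at which at least $k/2$ members have $\beta_j\le t$. A block starts empty, with $a(B)=M$. We recompute $a(B)$ at every $\lceil k/10\rceil$-th \emph{event} of $B$, where an event is a member joining, leaving, or renewing its record. The \emph{entry level} of $v\in B$ is $\max\set{\alpha_j(v),a(B)}$.

\begin{prop}\label{prop:changes}
In $z$ operations there are $O(z\log n/k_j)$ changes at scale $j$, and they are computed in $O(z\log^2n)$ time.
\end{prop}

The \emph{nodes} are the nonempty blocks of all scales, together with the singletons $\set{v}$, which have scale $0$ and entry level $0$. A node of scale $j$ has weight $k_j$. A vertex \emph{has entered} a node by level $t$ if it is a member with entry level at most $t$. Let $q_v(t)$ be the node of highest scale that $v$ has entered by level $t$. These routes identify every nearly isolated near-clique, at every level.

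\begin{prop}\label{prop:flat}
Let $t$ be a level.
\begin{enumerate}
\item For every $v$, we have $w(q_v(t))\le2d_t(v)$.
\item Let $C\subseteq V$ be nonempty, and let $T=\set{v\in C:|N_t(v)\triangle C|\le\gamma|C|}$. Call $C$ \emph{clean at $t$} if $|T|\ge(1-\gamma)|C|$. In that case there is a node $K$ with $q_v(t)=K$ for all $v\in T$, and
\[
|C|\le w(K)\le2|C|,\qquad |K\setminus T|\le0.01|C|.
\]
\end{enumerate}
\end{prop}

\subsection{Maintaining the Hierarchy in Edge Weight Change}\label{sec:hierarchy}

The routes $q_v$ need not form a hierarchy, because two of them can meet and later separate. We resolve such conflicts in three steps.

\paragraph{Routes of Nodes.} A node $K$ \emph{has entered} a node $L$ of higher scale by level $t$ if more than half of its members have. Let $q_K(t)$ be the node of highest scale that $K$ has entered by level $t$, or $K$ itself if there is none. This is well defined because nodes of one scale are disjoint. The scale of $q_K(t)$ never decreases, the route has at most $J+1$ steps, and $q_{\set{v}}=q_v$.

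\paragraph{Tokens.} A token held by $K$ \emph{jumps} at level $t$ to $L=q_K(t)$ if
\begin{equation}\label{eq:jump}
L\ne K,\qquad K\text{ is heavy at }t,\qquad L\text{ is stable at }t.
\end{equation}
It jumps at the first such level, which exists by (R3) if there is any. By (R1) we then have $q_L(t)=L$, so there is no second jump at $t$. Every jump increases the scale.

Let $\pi(r)$ be the holder of a token after all jumps at levels up to and including $r$. The \emph{trace} of the token is the route $\tau(r)=q_{\pi(r)}(r)$. Note that $w(\pi(r))\le w(\tau(r))$. Let $\Lambda$ be the set of levels $r$ at which $\pi(r)$ is light.

Each jump permits a relative error $\eta$, and a token may jump $J$ times. The next lemma shows that these errors do not add up.

\begin{lem}\label{lem:drift}
Start a token at level $t$ at a node $K$ that is stable at $t$. Then its trace is $4\eta$-close to $q_K$ from $t$. Moreover, $\vol_\tau(\Lambda\cap[t,s))\le\eta\vol_\tau[t,s)$ for all $s\in[t,M]$.
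\end{lem}

\paragraph{The Output.} Every vertex $v$ starts a token at $\set{v}$ at level $0$, with holder $\pi_v$ and trace $\tau_v$. Let $P_r(v)=\set{u:\pi_u(r)=\pi_v(r)}$. Tokens that meet stay together, so these partitions are nested.

A node might hold many more tokens than its weight, so we postpone merges that are too large. Let $Q_r(v)$ be the largest of the sets $P_{r'}(v)$ with $r'\le r$ that has at most $2w(\pi_v(r))$ elements, or $\set{v}$ if there is none. The members of $P_{r'}(v)$ have the same holder at all levels from $r'$ on, so the sets $Q_r(v)$ partition $V$. They grow with $r$, since $w(\pi_v(r))$ never decreases. The output is the ultrametric
\[
U(u,v)=\text{the least level $r$ with }u\in Q_r(v).
\]
If $M=1$ and all distances are $0$ or $1$, then every route is constant, so $U$ takes values in $\set{0,1}$.

\begin{thm}\label{thm:approx}
After every operation, $\cost(U)=O(\OPT)$.
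\end{thm}

Rule \eqref{eq:jump} consults only routes within two steps of $K$, all at the scale of $K$ or above. This locality makes it cheap to maintain.

\begin{thm}\label{thm:repair}
A forest representing $U$ can be repaired in $O(k_j\log^8n)$ time after a change at scale $j$. It reports $U(u,v)$ in $O(\log n)$ time.
\end{thm}

\subsection{Adding and Removing Vertices}\label{sec:vertices}

A vertex whose distances all equal $M$ is isolated in every $H_j$. Adding it creates a singleton node with a constant route and $O(J)$ records. To delete it, we remove it from its group and block at each scale, replace the group as in Algorithm~\ref{alg:blocks} if it has become too small, and discard the singleton node. A vertex has a group only after a refresh, and a block only after a relabeling. We charge each removal to that earlier step, which changes the bounds above by a constant factor. The remaining work is $O(J\log n)$.

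\section{Conclusion and Future Research Directions}

We have shown that a constant-factor $\ell_1$ ultrametric fit can be maintained deterministically under arbitrary distance changes in polylogarithmic amortized time. The locality of agreement, observed for sign flips in \cite{sha}, survives in weighted graphs once agreement is tested on intervals of thresholds. We have not optimized the ratio or the logarithmic factors, and reducing them is a natural next step. Two further questions are whether the update bound can be made worst-case, and whether a deterministic analogue holds for general tree metrics. The reduction from tree metrics to ultrametrics \cite{cdkpt} needs a good root vertex, which we do not know how to maintain deterministically.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:sun}]
Let $F(t)=\int_0^t(\varphi-\theta\omega)$ and $G(t)=\max_{s\in[t,M]}F(s)-F(t)$. Then $G$ is continuous, piecewise linear, and nonnegative, and $B=\set{t:G(t)>0}$. Apart from finitely many points, $G'=\theta\omega-\varphi$ on $B$ and $G'=0$ elsewhere. Hence $\int_B(\theta\omega-\varphi)=G(M)-G(0)\le0$.
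\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Consider the state at the end of an update. No current member of a group has been refreshed since the group was created. Every new group is a singleton, a set $W'$, or a subset of an older group. So any two members $p,p'$ of a group have belonged to a common set $W'$ since their last refreshes, which gives
\begin{equation}\label{eq:diam}
|N(p)\triangle N(p')|\le k/5+2\eps k\le k/4.
\end{equation}

Let $T$ be tight. For $p\in T$, both $N(p)\setminus T$ and $T\setminus N(p)$ have at most $\eps k$ elements. Thus at most $\eps k^2$ edges leave $T$. Since $k\ge2$, each $p\in T$ has at least $\lceil\eps k\rceil$ incident edges, so it has been refreshed and belongs to a group. By \eqref{eq:diam}, every member of a group that meets $T$ has at least $k/2$ neighbors in $T$. Therefore
\begin{equation}\label{eq:out}
\sum_{X:\,X\cap T\ne\emptyset}|X\setminus T|\le2\eps k.
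\end{equation}

\emph{Impure groups.} Call $X$ \emph{pure} if $|X\cap T|\ge0.99\,m_X$. An impure group has $|X\setminus T|>0.005\,m_X$. By \eqref{eq:out}, the impure groups that meet $T$ satisfy $\sum m_X\le400\eps k$. If $X$ is disjoint from $T$, then at least $m_X|F_X\cap T|/2$ edges join $X$ to $T$. Together,
\begin{equation}\label{eq:impure}
\sum_{X\text{ impure}}m_X|F_X\cap T|\le402\eps k^2.
\end{equation}

\emph{Pure groups.} Let $X$ be pure. For $p\in X\cap T$, at most $2\eps k$ vertices of $T$ have been outside $N(p)$ at some moment since $X$ was created. Each $u\in T\setminus F_X$ has been outside $N(p)$ for more than $0.49\,m_X$ such vertices $p$. Hence $|T\setminus F_X|\le5\eps k$.

Next, no merge attempt has been made on two current pure groups $X,X'$. Suppose otherwise, and let $A$ be the set of their current members in $T$. At the time of the attempt, $A\subseteq W$, $|A|\ge0.99|W|$, and $|N(p)\triangle T|\le3\eps k$ for $p\in A$. Every $u\in S\triangle T$ lay in $N(p)\triangle T$ for at least $0.49|W|$ vertices $p\in A$, so $|S\triangle T|\le7\eps k$. Hence $A\subseteq W'$, and the attempt would have destroyed both groups. It follows that a pair of pure groups is unmarked, so its counter is less than $k/2$.

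\emph{A large group meets $T$.} Let $g_l$ be the number of pure groups of rank $l$. Take two that are consecutive among these in order of creation. Both occur in the lists of at least $(1-11\eps)k\ge0.9k$ vertices of $T$. In at least $0.4k$ of those lists, an impure group lies between them. Different consecutive pairs use different list entries, so \eqref{eq:impure} gives
\[
\sum_{l:\,g_l\ge1}(g_l-1)2^{l+1}\le2010\eps k.
\]
If no pure group were large, we would have $\sum_{l:g_l\ge1}2^{l+1}<0.4k$. Then $|T|\le(400\eps+2010\eps+0.4)k<(1-\eps)k$, a contradiction.

\emph{Labels.} Let $X$ be a current large group, so that $\eps k\le0.001\,m_X$. Let $v\in T$, and consider any moment since the last refresh of $v$ at which $X$ existed. If $X$ now meets $T$, it is pure by \eqref{eq:out}, and at that moment $|N(v)\cap X|\ge0.99\,m_X-2\eps k\ge m_X/2$. Otherwise, at that moment $|N(v)\cap X|\le2\eps k+0.005\,m_X<m_X/2$.

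Let $X^*$ be the oldest current large group that meets $T$. It existed when $v$ was last relabeled, since creating it later would have caused another relabeling. So $v$ then received a label at least as old as $X^*$. That label still exists, and it meets $T$ because it passed the test. Hence it is $X^*$, and $T$ lies in the block $B$ of $X^*$.

Any vertex with a label $X$ now has $|N(v)\cap X|\ge(0.5-0.005-0.001)m_X\ge0.49\,m_X$. Since $\sum_{p\in X}|N(p)|\le m_Xk$, each block has at most $3k$ vertices. By \eqref{eq:out}, a vertex of $B\setminus T$ has at least $0.49\,m_{X^*}-2\eps k\ge k/21$ neighbors in $T$. Thus $|B\setminus T|\le21\eps k$.

\emph{Running time.} Let $R\le2z/(\eps k)$ be the number of refreshes, and let $\Phi=\sum_X|X|\log_2|X|$. Initially $\Phi=0$, and always $\Phi\le R\log_2n$. A refresh lowers $\Phi$ by $O(\log n)$. In a successful attempt, $X$ and $X'$ have equal rank, so each holds at least $0.33|W|$ vertices. This partition of $W$ has entropy more than $0.9$ bits. The new partition has at most three parts, one of which holds at least $0.99|W|$ vertices, so its entropy is less than $0.1$ bits. Hence $\Phi$ rises by at least $0.8|W|$, and the successful attempts have $\sum|W|=O(R\log n)$. A group that is replaced for being too small has lost more than $m_X/200$ members through refreshes. Altogether,
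\[
\sum_{X\text{ ever created}}m_X=O(R\log n).
\]

Creating a group, with all later deletions from its footprint, costs $O(m_Xk\log n)$. The group causes at most $4k$ list insertions and deletions, each of which increments $O(1)$ counters. Every attempt is preceded by its own $k/2$ increments, because a mark is erased only at counter zero. So the number of attempts of rank $l$ is at most a constant times the number of groups created with that rank. Each such attempt costs $O(2^lk\log n)$.

Creating a large group causes at most $2k$ relabelings. Destroying it causes $O(k)$: at most $3k$ vertices had its label before the current update, and at most $2k$ can acquire it during the update. There are thus $O(R\log n)$ relabelings in all, each costing $O(k\log n)$. Finally, the stored counts take $O(\log n)$ time per edge update and $O(k\log n)$ time per refresh. The total is $O(z\log n+Rk\log^2n)=O(z\log^2n)$.
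\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:changes}]
There are $O(z)$ edge updates in $H_j$, so Theorem~\ref{thm:blocks} gives $O(z\log n/k_j)$ changes of membership. Records are renewed $O(z/k_j)$ times, each by two searches in a row. Recomputing $a(B)$ takes $O(k_j\log n)$ time and modifies $O(k_j)$ entry levels. We charge this to the preceding $\lceil k_j/10\rceil$ events of $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
By \eqref{eq:stale}, a vertex that has entered a node of scale $j\ge1$ by level $t$ has $d_t(v)\ge(1-11\gamma)k_j>1$. This proves (1). It also proves (2) for $C=\set{v}$, since then $d_t(v)=1$ and $q_v(t)=\set{v}$.

Let $c=|C|\ge2$ and $b=\lfloor(1+\gamma)c\rfloor$. Every $v\in T$ has $(1-\gamma)c\le d_t(v)\le b$. Let $j^*$ be the least scale with $k_{j^*}\ge b$. Then $c\le k_{j^*}\le(1+\gamma)(b-1)+1\le(1+\gamma)^2c$. Consider a scale $j\ge j^*$, and put $k=k_j$.

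If $k>(1+15\gamma)c$, then $b<(1-11\gamma)k$, so no vertex of $T$ has entered a node of scale $j$.

Suppose that $k\le(1+15\gamma)c$. Two vertices of $T$ at distance at most $t$ are adjacent in $H_j$, because both have $d_t\le k$. Also $|N_t(v)\cap T|\ge(1-2\gamma)c\ge(1-\eps)k$ for $v\in T$. So $T$ is tight, and it lies in a block $B$ with $|B\setminus T|\le21\eps k\le0.01c$. If $a(B)>t$, no vertex has entered $B$. If $a(B)\le t$, at least $0.4k$ current members have $\beta_j\le t$, and one of them lies in $T$. By \eqref{eq:stale}, $(1+\gamma)c\ge(1-6\gamma)k$. Hence every $v\in T$ has $d_t(v)\ge(1-8\gamma)k$ and so $\alpha_j(v)\le t$. In this case all of $T$ has entered $B$.

For $j=j^*$, every $v\in T$ has $d_t(v)\ge(1-3\gamma)k$ and so $\beta_j(v)\le t$. When $a(B)$ was last computed, at least $|T|-k/10\ge k/2$ of these vertices were members with the same records. Hence $a(B)\le t$.

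Thus at each scale $j\ge j^*$, either all of $T$ has entered one block or no vertex of $T$ has entered any, and the first alternative holds at $j^*$. Let $K$ be the block at the highest scale where it holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let the token stay at $K_i$ during $[t_i,t_{i+1})$, where $K_0=K$ and $t_0=t$. Each $K_i$ is stable at $t_i$. Summing the stability inequalities over the stays gives the claim about $\Lambda$.

We prove the first claim by downward induction on the scale of $K$. It is trivial if the token never jumps. The induction hypothesis applies to each $K_{i+1}$ at $t_{i+1}$, and $q_{K_{i+1}}$ agrees with $q_{K_i}$ from that level. By (R2) and the claim about $\Lambda$, every interval $I$ that starts at $t_{i+1}$ satisfies
\begin{equation}\label{eq:after}
\dif_{\tau,K_i}(I)\le6\eta\vol_{K_i}(I),\qquad \vol_\tau(\Lambda\cap I)\le2\eta\vol_{K_i}(I).
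\end{equation}

For $i\ge1$, call a level $r$ of the $i$-th stay a \emph{meeting} if $\tau(r)=q_K(r)$ and both $K_i$ and $K$ are heavy at $r$. Then $q_{K_i}$ and $q_K$ both agree from $r$ with the route of the node $\tau(r)$. So $q_{K_i}$ is $3\eta$-close to $q_K$ from $r$, however many jumps came before. If the $i$-th stay has meetings, let $r_i$ be their infimum. By (R3), the same closeness holds from $r_i$. Put $r_0=t$.

Define a route $g$ on $[t,M)$ by $g(r)=q_{K_i}(r)$, where $i=i(r)$ is the largest index for which $r_i$ is defined and $r_i\le r$. Fix $s$ and put $Y=\vol_K[t,s)$. Each interval on which $i(r)=i$ starts at $r_i$, so
\[
\dif_{g,K}[t,s)\le3\eta Y.
\]
Let $E$ be the set of levels $r\in[t,s)$ at which the token has already left $K_{i(r)}$, and put $X=\vol_g(E)$. Outside $E$ we have $\tau=g$. The set $E$ is a disjoint union of intervals, each starting at some $t_{i+1}$, on which $g=q_{K_i}$. By \eqref{eq:after},
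\[
\dif_{\tau,g}(E)\le6\eta X,\qquad \vol_\tau(\Lambda\cap E)\le2\eta X.
\]

No level of $E$ is a meeting. So at each $r\in E$, either $g(r)\ne\tau(r)$, or $g(r)\ne q_K(r)$, or the three values coincide and one of $\pi(r)$ and $K$ is light. Using the stability of $K$ for the last possibility, we get
\[
X\le6\eta X+3\eta Y+2\eta X+\eta Y.
\]
Since $\eta=1/40$, this gives $X\le5\eta Y$. Therefore $\dif_{\tau,K}[t,s)\le6\eta X+3\eta Y\le4\eta Y$.
\end{proof}

The proof of Theorem~\ref{thm:approx} needs four more lemmas. Fix an optimal ultrametric $U^*$. Let $C_r(v)=\set{u:U^*(u,v)\le r}$ and $\err_r(v)=|N_r(v)\triangle C_r(v)|$.

Define the \emph{ideal route} $o_v$ as follows. If $C=C_r(v)$ is clean at $r$, then $o_v(r)$ is its node from Proposition~\ref{prop:flat}. Otherwise $o_v(r)$ is a new symbol that depends only on $C$, is not a node, and has weight $|C|$. In both cases $|C|\le w(o_v(r))\le2|C|$. All members of $C_t(v)$ have the same ideal route on $[t,M)$. Different clusters at one level have different symbols. Indeed, if disjoint clean sets $C,C'$ with $|C|\le|C'|$ shared a node, we would have $(1-\gamma)|C'|\le0.01|C|$.

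Put $\delta_v(r)=\delta(q_v(r),o_v(r))$. At a level $t$, call $v$
\begin{itemize}
\item \emph{accurate} if $q_v$ is $\theta$-close to $o_v$ from $t$;
\item \emph{typical} if $v$ and at least $0.9|C_t(v)|$ members of $C_t(v)$ are accurate;
\item \emph{steady} if it is typical and, for every $s$, the levels in $[t,s)$ where it is not typical have $o_v$-volume at most $\theta\vol_{o_v}[t,s)$;
\item \emph{reliable} if at least $0.9|C_t(v)|$ members of $C_t(v)$ are steady.
\end{itemize}
Each property holds on a finite union of intervals. Let $B_v$ be the set of levels where $v$ is not typical or not reliable, and put $e_v=\int_0^M\delta_v$.

\begin{lem}\label{lem:budget}
$\sum_v\bigl(e_v+\vol_{o_v}(B_v)\bigr)=O(\OPT)$.
\end{lem}
\begin{proof}
Fix a level $r$. If $\delta_v(r)>0$, then either $C=C_r(v)$ is not clean, or $\err_r(v)>\gamma|C|$. A cluster $C$ that is not clean has total error more than $\gamma^2|C|^2$. Hence
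\[
\sum_{v:\,\delta_v(r)>0}|C_r(v)|\le\gamma^{-2}\sum_v\err_r(v).
\]
By Proposition~\ref{prop:flat}, $\delta_v(r)\le2d_r(v)+2|C_r(v)|\le4|C_r(v)|+2\err_r(v)$. Integrating and using \eqref{eq:levels} gives $\sum_ve_v=O(\OPT)$.

Measure the failure of a property by the $o_v$-volume of the levels where it fails for $v$, summed over $v$. By Lemma~\ref{lem:sun}, accuracy fails on measure at most $\theta^{-1}\sum_ve_v$. Members of one cluster have the same weight $w(o_v(r))$, so passing from accurate to typical multiplies this bound by at most $10$. Passing to steady multiplies it by at most $1+\theta^{-1}$, again by Lemma~\ref{lem:sun}. Passing to reliable multiplies it by at most $10$.
\end{proof}

\begin{lem}\label{lem:majority}
Let $t\le r$, $C=C_t(v)$, and $o=o_v$. Suppose that at least $0.8|C|$ members of $C$ are accurate at both $t$ and $r$. Then $L=o(t)$ is a node, and $q_L$ is $11\theta$-close to $o$ from $r$.
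\end{lem}
\begin{proof}
Let $A$ be the set of these members. By (R1), $q_u(t)=L$ for $u\in A$. So $L$ is a node, $C$ is clean, $A\subseteq L$, and $|L|\le1.01|C|$. In particular $|A|-|L|/2\ge0.29|C|$.

Fix a level $x\ge r$ at which $\rho=\delta(q_L(x),o(x))$ is positive. We claim that at least $|A|-|L|/2$ vertices $u\in A$ have $\delta_u(x)\ge\rho/3$.

First suppose that $w(q_L(x))>2w(o(x))$. Since $w(L)\le2|C|\le2w(o(x))$, we have $q_L(x)\ne L$. So more than half of $L$ has entered $q_L(x)$. This includes at least $|A|-|L|/2$ vertices $u\in A$. Each has $w(q_u(x))\ge w(q_L(x))$, and hence $\delta_u(x)\ge\rho$.

Otherwise $\rho\le3w(o(x))$. Suppose that more than $|L|/2$ vertices $u\in A$ had $q_u(x)=o(x)$. As $q_u(t)=L$, the node $o(x)$ would be $L$ or a node of higher scale that $L$ has entered. Moreover, $L$ could not have entered a node of still higher scale. This would give $q_L(x)=o(x)$, contrary to $\rho>0$. So at least $|A|-|L|/2$ vertices of $A$ have $\delta_u(x)\ge w(o(x))\ge\rho/3$.

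The claim gives $\delta(q_L(x),o(x))\le\frac{11}{|C|}\sum_{u\in A}\delta_u(x)$ for all $x\ge r$. Integrate over $[r,s)$ and use accuracy at $r$.
\end{proof}

\begin{lem}\label{lem:reliable}
If $v$ is typical at $r$, then $\set{v}$ is heavy at $r$. If $v$ is reliable at $t$, then $L=o_v(t)$ is a node that is stable at $t$, and $q_L$ is $\eta$-close to $o_v$ from $t$.
\end{lem}
\begin{proof}
Write $o=o_v$. Suppose that some member of $C_r(v)$ is typical at $r$. By Lemma~\ref{lem:majority} with $t=r$, the route of the node $o(r)$ is $11\theta$-close to $o$ from $r$. Let $K$ be any node whose route has this property too. Then $q_K(r)=o(r)$. On each interval $[r,s)$, the two routes differ by at most $22\theta\vol_o$, and each has volume at least $(1-11\theta)\vol_o$. Since $22\theta/(1-11\theta)\le\eta$, the node $K$ is heavy at $r$. Taking $K=\set{v}$ proves the first claim.

For the second, let $A$ be the set of members of $C=C_t(v)$ that are steady at $t$. By Lemma~\ref{lem:majority}, $L$ is a node and $q_L$ is $11\theta$-close to $o$ from $t$. Let $Z$ be the set of levels $r\ge t$ at which more than $0.1|C|$ members of $A$ are not typical. At a level $r\ge t$ outside $Z$, Lemma~\ref{lem:majority} and the previous paragraph show that $L$ is heavy. Steadiness gives $\vol_o(Z\cap[t,s))\le10\theta\vol_o[t,s)$. Hence
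\[
\vol_L(Z\cap[t,s))\le21\theta\vol_o[t,s)\le\eta\vol_L[t,s).\qedhere
\]
\end{proof}

Say that $v$ is \emph{home} at $r$ if it is reliable at $r$ and $\pi_v(r)=o_v(r)$. Otherwise it is \emph{away}. Let $A_v$ be the set of levels where $v$ is away. This is a finite union of intervals.

\begin{lem}\label{lem:away}
For every $v$, we have $\vol_{o_v}(A_v)+\vol_{\tau_v}(A_v)=O\bigl(e_v+\vol_{o_v}(B_v)\bigr)$.
\end{lem}
\begin{proof}
Write $o=o_v$ and $\tau=\tau_v$. Suppose that $r\notin B_v$, $\tau(r)=o(r)$, and $r\notin\Lambda$. The node $o(r)$ is stable at $r$ by Lemma~\ref{lem:reliable}. By \eqref{eq:jump}, the token is therefore held by $o(r)$, and $v$ is home. So every maximal interval $I$ of $A_v$ satisfies
\begin{equation}\label{eq:away}
\vol_o(I)\le\vol_o(I\cap B_v)+\dif_{\tau,o}(I)+\vol_\tau\bigl((I\cap\Lambda)\setminus B_v\bigr).
\end{equation}

Let $a$ be the left endpoint of $I$. First suppose that $v$ is home at $a$ or just before $a$, with holder $L$. By Lemma~\ref{lem:reliable} and (R3), $L$ is stable at $a$ and $q_L$ is $\eta$-close to $o$ from $a$. From that level on, the token moves like one started at $L$. Lemma~\ref{lem:drift} and (R2) give $\dif_{\tau,o}(I)\le6\eta\vol_o(I)$ and $\vol_\tau(I\cap\Lambda)\le2\eta\vol_o(I)$. By \eqref{eq:away}, both $\vol_o(I)$ and $\vol_\tau(I)$ are $O(\vol_o(I\cap B_v))$.

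The only other case is $0\in I$, which occurs at most once. Until the first jump, $\tau=q_v$, and the levels of $\Lambda$ lie in $B_v$ by Lemma~\ref{lem:reliable}. The first jump goes to a stable node that agrees with $\set{v}$. So from that level on, Lemma~\ref{lem:drift} gives \eqref{eq:after} with $K_i=\set{v}$. Put $Y=\vol_o(I)+e_v$, which is at least $\vol_{q_v}(I)$. Then $\dif_{\tau,o}(I)\le e_v+6\eta Y$, and the last term of \eqref{eq:away} is at most $2\eta Y$. Hence both $\vol_o(I)$ and $\vol_\tau(I)$ are $O(e_v+\vol_o(I\cap B_v))$. Summing over all intervals $I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Fix a level $r$. Call a node $L$ \emph{crowded} if it holds more than $2w(L)$ tokens. If $\pi_v(r)$ is not crowded, then $Q_r(v)=P_r(v)$. Two home vertices have the same holder exactly when they lie in the same cluster of $U^*$. So every pair on which the partitions $Q_r$ and $C_r$ differ contains a vertex that is away, or that is home at a crowded node. A vertex $v$ lies in at most
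\[
|C_r(v)|+|Q_r(v)|\le w(o_v(r))+2w(\pi_v(r))
\]
such pairs. For a vertex that is home at $L$, this bound is $3w(L)$. At most $w(L)$ vertices are home at $L$, so a crowded node holds more away vertices than home vertices. The number of differing pairs is therefore at most
\[
\sum_{v\text{ away at }r}\bigl(w(o_v(r))+5w(\tau_v(r))\bigr).
\]
Integrating over $r$ and applying Lemmas~\ref{lem:away} and~\ref{lem:budget} gives $\sum_{\set{u,v}}|U(u,v)-U^*(u,v)|=O(\OPT)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
\emph{The forest.} Routes have $O(J)$ steps. By (R3), the levels at which a node is heavy form $O(J^2)$ intervals, and so do the levels at which it is stable. The levels that satisfy \eqref{eq:jump} therefore form $O(J^3)$ maximal intervals, each containing its left endpoint. An \emph{exit} of $K$ is a pair $(K,t)$, where $t$ is one of these left endpoints or $t=M$.

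For $t<M$, the \emph{parent} of $(K,t)$ is the first exit $(L,t')$ of $L=q_K(t)$ with $t'>t$. Since $q_L(t)=L$, this is where a token that arrives at level $t$ leaves $L$. The token of $v$ thus follows the parent pointers from the first exit of $\set{v}$. The forest has depth at most $J$.

The \emph{load} of an exit is the number of tokens that pass through it. Each exit keeps its children in a search tree ordered by level, with sums of loads. Attaching or detaching an exit, and correcting the loads of its ancestors, takes $O(J\log n)$ time.

\emph{Queries.} For $u\ne v$, follow the two paths upward. If they share no exit, then $U(u,v)=M$. Otherwise take their first common exit, and let $r_0$ be the larger of the levels of its two children on the paths. The tokens first meet at level $r_0$, and $|P_{r_0}(v)|$ is the total load of the children with level at most $r_0$. Then $U(u,v)$ is the least level $r\ge r_0$ with $2w(\pi_v(r))\ge|P_{r_0}(v)|$, which we read from the rest of the path. The query takes $O(J+\log n)$ time.

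\emph{Repairs.} Let the change concern a vertex $v$ at scale $j$. The route of a node depends only on its members, and on their blocks and entry levels at higher scales. So only the nodes of scale at most $j$ that contain $v$, before or after the change, need new routes. Call this family $\mathcal S$. The total size of its nodes is $O(\sum_{i\le j}k_i)=O(k_j)$, and we recompute their routes in $O(k_jJ\log n)$ time.

Say that $K$ \emph{points to} $L\ne K$ if $L$ is a value of $q_K$. We store this relation in both directions. If $K$ points to $L$, then more than half of $K$ lies in $L$. Nodes of one scale are disjoint, so the nodes that point to $L$ have total size at most $2J|L|$.

The heavy and stable levels of a node can change only if it reaches $\mathcal S$ in at most one pointing step. Its exits can change only if it does so in at most two steps, and their parents only if it does so in at most three. There are $O(k_jJ^3)$ such nodes, each with $O(J^3)$ exits. We detach these exits, recompute the data in the order just given, and attach the resulting exits. Every child of a discarded exit is among those detached. The total time is $O(k_jJ^7\log n)=O(k_j\log^8n)$.
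\end{proof}

\end{document}
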